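# NEARLY TIGHT BOUNDS FOR k POSTMEN ON AN UNKNOWN EULERIAN DIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—Several postmen are put on a network so that the work is finished sooner. On a known Eulerian network with short distances, k postmen are about k times faster than one. This paper asks how much of that gain survives when the streets are one-way and the map must be discovered during the work. In the worst case only a logarithmic gain survives, and an algorithm is given that nearly attains it.

**Abstract**—A team of k communicating postmen must traverse all m arcs, each of unit length, of an unknown directed network and return to the depot. Let D be the largest distance to or from the depot. For every online algorithm, deterministic or randomized, we show that there is a planar Eulerian network with in-degrees and out-degrees at most two on which the expected completion time is $\Omega((m+kD)/\log k)$, although $O(m/k+D)$ is enough with a map. For large k we give a deterministic algorithm with completion time $O(m\log\log k/\log k+D)$ on every Eulerian network. It also applies when the deficiency is at most a sufficiently small constant times $\log k/\log\log k$. The best competitive ratio on Eulerian networks therefore lies between $\Omega(k/\log k)$ and $O(k\log\log k/\log k)$.

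## 1. INTRODUCTION

The directed Chinese Postman Problem (CPP) asks for a shortest closed walk containing every arc of a network. Edmonds and Johnson [6] solved it by network flows. Lin and Zhao [12] gave an algorithm that covers the remaining arcs one cycle at a time, and extended it to several postmen who share a post office. They minimize the total cost. The time at which the last postman returns was studied by Frederickson, Hecht and Kim [9], who cut one tour into parts. All these methods need the whole network in advance.

The problem without a map was studied for one postman by Deng and Papadimitriou [3]. On an Eulerian network, ignorance costs only a factor of two. On other networks the cost depends on the deficiency d, the number of arcs that must be added to make the network Eulerian. Albers and Henzinger [1] obtained the ratio $d^{O(\log d)}$, and Fleischer and Trippen [7] obtained $O(d^8)$.

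Teams without a map have been studied mainly on undirected trees. Fraigniaud *et al.* [8] obtained the time $O(m/\log k+D)$, and hence the competitive ratio $O(k/\log k)$. This is the limit of greedy algorithms [11], but it is not the limit of all algorithms: Cosson and Massoulié [2] obtained $O(\sqrt k)$. Dynia *et al.* [5] proved the lower bound $\Omega(\log k/\log\log k)$. General undirected graphs with very large teams are treated in [4].

This paper takes the several-postmen problem of [12], with completion time as the objective, and removes the map. On Eulerian networks the ratio $O(k)$ is obtained by leaving all postmen but one at home. We know of no earlier upper bound $o(k)$ for this class, and of no earlier lower bound polynomial in k. We prove that the best improvement on the ratio k is a factor between the orders $\log k/\log\log k$ and $\log k$. Thus the barrier $k/\log k$, which can be passed on undirected trees, holds for every algorithm on Eulerian directed networks.

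Three known ideas are used. Trails are spliced as in Hierholzer's method [10]. The nodes at which a trail can get stuck are counted as in [1, 3]. Exponentially many postmen are divided among a few branches, as in [8]. The new difficulty is that a postman who takes a wrong branch cannot walk back.

Section 2 formulates the problem and states the theorems. Section 3 gives the algorithm, and Section 4 states its properties. Section 5 derives its completion time and constructs the lower bound. The propositions are proved in the Appendix.

## 2. FORMULATION AND THE MAIN RESULTS

Let $N(V,A)$ be a strongly connected directed network with $m\ge 1$ arcs and depot o. Put

$$D=\max_{v\in V}\max\{\operatorname{dist}(o,v),\operatorname{dist}(v,o)\},\qquad d=\sum_{v\in V}\big(\operatorname{indeg}(v)-\operatorname{outdeg}(v)\big)^+,$$

where $x^+=\max\{x,0\}$. The network is Eulerian when $d=0$.

The k postmen start at o. In each unit of time, each postman waits or traverses one arc. Any number of them may use the same arc. At a visited node they see its name and its outgoing arcs. The head of an arc is learned when the arc is traversed. All information is shared at once, and m and D are not given.

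The *completion time* is the first time at which every arc has been traversed and all postmen are at o. Let OPT be its minimum when N is known. The *competitive ratio* of an online algorithm is the supremum of its expected completion time divided by OPT.

Clearly $\mathrm{OPT}\ge\max\{m/k,D\}$. On an Eulerian network, an Euler tour can be cut into k parts and each part joined to the depot, as in [9]. Hence, for such a network,

$$\max\{m/k,D\}\le \mathrm{OPT}\le\lceil m/k\rceil+2D. \tag{1}$$

**Theorem 1.** *Let p be a positive integer and let $k\ge(1000p)^{180p}$. There is a deterministic online algorithm for k postmen whose completion time is at most*

$$102\,m/p+7D+6$$

*on every strongly connected network with $d\le p$.*

**Theorem 2.** *Let r, h and k be positive integers with $2\le r\le k$ and $r^h\ge 2k$. For every randomized online algorithm for k postmen, there is a planar Eulerian network, with in-degrees and out-degrees at most two, on which the expected completion time is at least*

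$$\frac{m+kD}{18\,rh}.$$

*The network can be chosen with $O(hk^{h+3})$ arcs. It can also be chosen arbitrarily large.*

Take the largest admissible p in Theorem 1, and take $r=2$ and $h=\lceil\log_2k\rceil+1$ in Theorem 2. Together with (1), this gives the following.

**Corollary.** *As $k\to\infty$, the best competitive ratio on Eulerian networks, deterministic or randomized, is $\Omega(k/\log k)$ and $O(k\log\log k/\log k)$.*

For fixed $h\ge2$, the choice $r=\lceil(2k)^{1/h}\rceil$ gives the lower bound $\Omega(k^{1-1/h})$ on networks of size polynomial in k. No attempt has been made to optimize the constants.

## 3. ALGORITHM FOR THE k POSTMEN

The algorithm has two parts. The first is a plan for a few imaginary robots that can split and disappear. The second makes real postmen carry out any such plan, provided that its splits and disappearances nearly balance.

### Definition 1

A *plan* starts with one robot at o and proceeds in rounds. In a round, robots first split in two, possibly repeatedly. Then every robot waits or traverses an arc. Finally some robots are dismissed. Every decision uses only what has already been seen.

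Let $b(v)$ be the number of splits so far at v, plus one if $v=o$. Let $e(v)$ be the number of dismissals so far at v. The plan has *width* W if at most W robots are ever present and, after each round other than the last, at least one robot remains and

$$\sum_{v\in V}|b(v)-e(v)|\le W. \tag{2}$$

### 3.1. The plan

The robots are *scouts* and *sweepers*. An arc is *new* until it is assigned to a scout, who traverses it in the same round. A node is *finished* if no new arc leaves it.

The arcs assigned to scouts and not yet traversed by sweepers are divided into trails, called *pieces*. A piece may also be empty, that is, a single node. Each piece has its own sweeper at its first node. An *open* piece also has its own scout at its last node. The other pieces are *closed*.

Each piece is *free*, *parked* or *attached*. An attached piece has a predecessor, which is a closed piece ending where the attached piece begins.

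Two operations are used.

- To *launch* on a new arc leaving the first node of a piece, the sweeper of that piece splits off a scout and another sweeper. The arc is assigned to this scout and forms a new free open piece.
- To *sweep* a nonempty piece, its sweeper traverses its first arc, which is removed from the piece.

*Step 1: Start with one free, closed, empty piece at o.*

*Step 2: Stop if all visited nodes are finished. Otherwise let $n_1$ be the number of pieces, and let $n_2$ be the number of new arcs leaving their first nodes. Go to Step 3 if $n_1+n_2\le p$, and to Step 4 otherwise.*

*Step 3 (narrow round): Declare all pieces free. Launch on each of the $n_2$ arcs. Sweep every nonempty piece, including those just launched. Go to Step 2.*

In this round a new sweeper moves together with its scout. The older scouts wait.

*Step 4 (wide round): Do (a), (b) and (c), and go to Step 2.*

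*(a) Declare pieces free until p are free or all are free. If $n_1<p$, launch on $p-n_1$ of the $n_2$ arcs.*

*(b) List the pieces that are now free and were not launched in (a). Apply one of the following rules to each in turn.*

1. *If it is open and its last node is unfinished, assign a new arc there to its scout and append the arc to the piece.*
2. *If it is open and its last node is finished, dismiss its scout. If some parked piece begins at that node, attach one such piece to it.*
3. *If it is closed and its first node is unfinished, launch on a new arc there and park the old piece.*
4. *If it is closed and nonempty and its first node is finished, sweep it.*
5. *If it is closed and empty and its node is finished, delete it and dismiss its sweeper. The piece attached to it, if any, becomes free.*

*(c) While more than p pieces are attached, choose one whose length plus that of its predecessor is least. Dismiss its sweeper and append it to its predecessor. The combined piece keeps the status of the predecessor and inherits the piece, if any, that was attached to the chosen one.*

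For example, take the arcs (1,2), (2,1), (2,3), (3,2), with depot 1 and $p=2$. Round 1 is narrow and launches on (1,2). Round 2 is wide: the initial piece is deleted, and the scout takes, say, (2,1). Round 3 is narrow: the sweeper left at node 2 launches on (2,3) and then follows its own scout. Round 4 is wide: the first scout is dismissed and the second takes (3,2).

### 3.2. Execution of a plan

Let any plan of width W be given. Time is divided into *slots* $t=1,2,\dots$ of three units. In each slot either the next round is performed, or the slot is *idle* and all robots wait.

**The history tree.** The robots are recorded in a rooted tree. We speak of its vertices and edges, and keep the words node and arc for networks. Each vertex z has a *place* in V and a *stamp* $t(z)$. The root has place o and stamp 0. Each present robot corresponds to a leaf.

When a robot splits, its leaf becomes a *fork*, with a left and a right child of the same place and stamp. When a robot moves or waits in slot t, its leaf receives one child of stamp t, joined to it by a *move edge*.

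A vertex is *live* if its subtree contains the leaf of a present robot. Otherwise it is *dead*. A fork is *undecided* while both children are live. It is *decided* when one of them, the *loser*, dies. The other child is the *winner*.

The number of undecided forks is one less than the number of robots. Each dismissal that leaves a robot present decides exactly one fork.

**The postmen.** There are $2441W^2$ colours. Each fork receives a colour when it is created and releases it some time after it is decided. No two forks hold the same colour at the same time.

A *type* is a map σ from the colours to {left, right, wait} with at most 9W values other than wait. We use one postman of each type and leave any others at the depot. The number used is at most

$$(4882W^2+1)^{9W}\le(5000W^2)^{9W}. \tag{3}$$

The *route* of postman σ descends from the root through live vertices. At an undecided fork of colour c it takes the child $\sigma(c)$, or stops if $\sigma(c)$ is wait. At any other vertex it takes the only live child, or stops at a leaf. The end of the route is his *target*.

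Each postman has a *position* in the tree, initially the root. He stands at the place of his position, except during a *transfer*, when he is walking to that place. He is either *on time*, as he is initially, or *late* at one fork, or *lost* at one fork. A fork is *busy* if it is undecided or some postman is late at it.

Slot t consists of the following steps.

*Step A: Declare the slot idle if more than 8W forks are busy or more than $2440W^2$ forks hold colours.*

*Step B: Perform the splits, giving each new fork an unused colour. Each postman on time takes his target as his position. This takes no time.*

*Step C (one unit): Perform the moves. Each postman on time whose position is a leaf accompanies its robot.*

*Step D: Perform the dismissals one at a time. When a fork f is decided, every postman whose position lies in the subtree of the loser becomes lost at f, whatever his previous state. Every postman on time with position f becomes late at f.*

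*Step E (two units): Each postman not on time follows one of three rules.*

1. *If he is on a transfer, he walks its next arc.*
2. *Otherwise, if his position is live, he descends his route as far as he can using at most two move edges. If he reaches his target, he is on time again.*
3. *Otherwise he is lost at the lowest live ancestor f of his position. Put $a=t-t(f)$. He tests whether his route has a vertex y such that $|t(y)-t(f)|\le a/2$ and he can reach the place of y along at most $a/2$ arcs already traversed. If so, y becomes his position and he begins a transfer along these arcs. An empty transfer ends at once. If not, he waits.*

*Then every decided fork at which nobody is late or lost releases its colour.*

After the moves of the last round, all postmen return to o by shortest paths.

## 4. FURTHER DISCUSSION OF THE ALGORITHM

The first two propositions concern the plan of Section 3.1.

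### Proposition 1

If $d\le p$, the plan is well defined and has width 10p.

### Proposition 2

The plan stops, with every arc traversed, after at most $17m/p+D+1$ rounds.

The next three concern the execution of an arbitrary plan of width W.

### Proposition 3

The execution is well defined. In Step C of every slot that is not idle, each robot is accompanied by a postman.

Thus the postmen really traverse the arcs required by the plan, and they obtain the information that it needs. It remains to count the idle slots.

### Definition 2

Fix $H\ge1$ such that the last round is not among the first H slots. For a fork f, let $B(f)$ be the largest a such that a postman lost at f fails the test of Step E in slot $t(f)+a\le H$. Put $B(f)=0$ if there is no such failure.

### Proposition 4

$\sum_f B(f)\le120W^2H$.

This is where condition (2) is used. It provides disjoint return paths for postmen lost at different forks of one route, so that few of these paths can be long.

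### Proposition 5

At most $H/2$ of the first H slots are idle.

## 5. COMPLEXITY ANALYSIS AND THE LOWER BOUND

### 5.1. Proof of Theorem 1

Take $W=10p$. By (3), $(1000p)^{180p}$ postmen are enough. Suppose that the plan has T rounds. By Proposition 5, at most $2(T-1)$ slots precede the last round. By Proposition 3, all arcs have therefore been traversed by time 6T. The network is then known, so the return takes at most D more units. Proposition 2 gives

$$6T+D\le102m/p+7D+6.\qquad\blacksquare$$

### 5.2. The networks for the lower bound

At each junction of the construction, the team can send one postman along a side path and wait to learn the right direction. It can also go ahead without waiting, at a small risk of losing everyone who goes. The same choice occurs at h nested scales. Each scale multiplies by r the number of postmen needed to save time, but adds only $O(r)$ to the number of arcs per unit of waiting time.

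Fix an integer $\ell_0\ge k$ and put $\ell_i=k^i\ell_0$. We define a random *block* $G_i$ with an entrance and an exit. The block $G_0$ is one node, which is both entrance and exit.

For $i\ge1$, the block $G_i$ has junction nodes $u_1,\dots,u_{k+1}$, with entrance $u_1$ and exit $u_{k+1}$. It has k *cells*. Cell c contains a copy of $G_{i-1}$, called its *inner block*, an arc from $u_c$ to the entrance of that block, and a *side path* of $\ell_{i-1}$ arcs starting at $u_c$. The cell is completed in one of two ways.

| Kind of cell | Probability | The side path ends at | The inner exit is followed by |
|---|---|---|---|
| normal | $1-r/k$ | $u_c$ | one arc to $u_{c+1}$ |
| reversed | $r/k$ | $u_{c+1}$ | a *trap*, which is a path of $\ell_i$ arcs to $u_c$ |

All interior nodes of paths are distinct, and all random choices are independent. Nodes and outgoing arcs are named by their cell and their role in it. The arc leaving an inner exit has the same name in both cases. Thus the names seen at $u_c$, in the inner block and inside the side path do not reveal the kind of the cell.

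The network N consists of k independent copies of $G_h$ in a ring. One arc joins the exit of each copy to the entrance of the next. The depot is the entrance of the first copy.

### Proposition 6

The network N is always planar and Eulerian, with in-degrees and out-degrees at most two. It has $O(hk^2\ell_h)$ arcs, and

$$E[m/k+D]\le9rh\,\ell_h.$$

### Definition 3

A *trial* on $G_i$ starts at time 0 with finitely many postmen outside the block. An online strategy, possibly randomized, may at any time *admit* postmen by placing them at the entrance. Admitted postmen move as usual.

The trial stops when a postman stands at the exit or at time $\ell_i$, whichever is earlier. Let τ be the stopping time, and call $X=1-\tau/\ell_i$ the *saving*. Let J be the number of postmen admitted at times that are at most τ and less than $\ell_i$.

### Proposition 7

Every trial on $G_i$ satisfies $E[X]\le r^{-i}E[J]$.

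### 5.3. Proof of Theorem 2

Run the algorithm on the random network N. Fix one of the k copies of $G_h$, and start a clock when its entrance is first reached. Regard each postman arriving at the entrance as admitted. The other copies are independent of this one, so they can be counted among the random choices of the strategy. This gives a trial on $G_h$.

Nobody can be admitted twice before the exit is reached, so $J\le k$. By Proposition 7, the expected saving is at most $k/r^h\le1/2$. The expected time from the first visit of the entrance to the first visit of the exit is therefore at least $\ell_h/2$.

These k periods follow one another. By Proposition 6, the expected completion time is at least

$$\frac{k\ell_h}{2}\ \ge\ E\left[\frac{m+kD}{18rh}\right].$$

By averaging, some fixed outcome N satisfies the inequality of the theorem. The choice $\ell_0=k$ gives $O(hk^{h+3})$ arcs, and larger $\ell_0$ gives arbitrarily large networks. ∎

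## 6. SUMMARY

On unknown Eulerian directed networks, the best competitive ratio for k postmen is $k/\log k$ up to a factor $O(\log\log k)$. The lower bound holds for randomized algorithms with complete communication, on planar networks of bounded degree. The upper bound is deterministic and tolerates a small deficiency. We have not removed the factor $\log\log k$, and we prove no upper bound when d exceeds the parameter p of Theorem 1.

## APPENDIX

### Proof of Proposition 1

The rules keep at most p pieces free. Only closed pieces are parked or attached, so there are at most p scouts after each round.

A piece acquires an attached successor only when it closes, or when it absorbs its previous successor. Hence it has at most one. A new attachment is made to a free piece, which has no predecessor, so attachments never form a cycle. The first node of an attached piece and the last node of its predecessor stay equal. Thus Step 4(c) is well defined.

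A sweeper leaves a node, or an empty piece is deleted by rule 5, only when the node is finished. Consequently,

$$\text{every visited unfinished node lies on a piece.} \tag{4}$$

In particular, a robot remains until the plan stops.

Consider the end of a round. Let $\lambda(v)$ count the launches at v, and let $\mu(v)$ count the scouts dismissed at v. If $\mu(v)>0$, scouts have traversed all arcs leaving v. Each arc is used by at most one scout, so

$$\operatorname{outdeg}(v)+\mu(v)\le\operatorname{indeg}(v)+\lambda(v).$$

Hence $\sum_v(\mu(v)-\lambda(v))^+\le d\le p$. Also $\sum_v(\lambda(v)-\mu(v))$ is the number of scouts, which is at most p. Therefore

$$\sum_v(\lambda(v)-\mu(v))^+\le2p,\qquad\sum_v|\lambda(v)-\mu(v)|\le3p. \tag{5}$$

All launches at v are ordered before any scout is dismissed there. Each parking at v accompanies a launch there. Each dismissal of a scout at v attaches one of the pieces parked there, if there is one. So at most $(\lambda(v)-\mu(v))^+$ pieces are parked at v.

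By (5), a round ends with at most 2p parked, p attached and p free pieces. There are then at most 5p robots. The next round has at most p launches, so at most 7p robots are ever present.

Let $\kappa(v)$ count the closed pieces with last node v, and let $\nu(v)$ count the sweepers dismissed at v. Closing a piece raises μ and κ by one at the same node. Deleting or combining pieces raises ν and lowers κ by one at the same node. Thus $\nu(v)+\kappa(v)$ equals $\mu(v)$, plus one if $v=o$. Each launch makes two splits, so

$$b(v)-e(v)=2(\lambda(v)-\mu(v))+\kappa(v).$$

By (5), the sum in (2) is at most $6p+4p=10p$. ∎

### Proof of Proposition 2

When the plan stops, strong connectivity implies that every arc has been traversed.

A wide round contains p events, each of which is an assignment of a new arc, a closing, a sweep or a deletion. In the whole plan these occur at most m, m, m and $m+1$ times respectively. Hence there are at most $5m/p$ wide rounds.

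Let L be the largest length of a piece and U the total length of the pieces. Put

$$\Psi=\max\{L,\,2U/p\}.$$

Initially $\Psi=0$. Steps 4(a) and 4(b) raise L by at most 1 and U by at most p. In Step 4(c) there are more than p candidate pairs, and each piece belongs to at most two of them. The combined piece therefore has length at most $2U/p$. So a wide round raises Ψ by at most 2.

A narrow round shortens every old nonempty piece by one and leaves the new pieces empty. It does not raise Ψ. We divide the narrow rounds into three classes, according to the state at their start.

(i) *At least $p/2$ pieces are nonempty.* The round sweeps at least $p/2$ arcs. There are at most $2m/p$ such rounds.

(ii) *Fewer than $p/2$ pieces are nonempty, and $L>0$.* Then $\Psi=L$ before and after the round, so Ψ falls by one. There are at most $10m/p$ such rounds.

(iii) *$L=0$.* By (4), the round finishes every node visited before it. After j such rounds, all nodes at distance less than j from o are finished. There are at most $D+1$ such rounds.

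The total is at most $17m/p+D+1$. ∎

### Proof of Proposition 3

A round has fewer than W splits. In a slot that is not idle, there are therefore enough colours, and at most 9W forks are busy after Step B.

The following invariant holds for every postman σ:

> If an undecided fork of colour c is a proper ancestor of his position, then $\sigma(c)$ is the child on the side of his position.

Indeed, each new position is chosen on his route, new forks are created only at leaves, and a decided fork stays decided. It follows that every live ancestor of his position, including the position itself if it is live, lies on his route.

When a fork is decided, it becomes the lowest live ancestor of all vertices in the subtree of the loser. So Step D ensures that a postman with a dead position is lost at its lowest live ancestor. Steps B, C and D keep each postman at his target as long as he is on time. Hence the rules are well defined.

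Let f have colour c. A postman late at f has $\sigma(c)=$ wait, because f was his target. For a postman lost at f, the invariant shows that $\sigma(c)$ is the loser of f.

Now fix a robot after Step B, and define a type σ as follows.

- For each undecided fork above the robot's leaf, its colour is mapped to the child leading to that leaf.
- For each fork at which somebody is late, its colour is mapped to the winner.
- Every other colour is mapped to wait.

The forks concerned are busy and hold distinct colours, so σ is a type. By the preceding paragraph, its postman is neither late nor lost. He is therefore at his target, which is the robot's leaf. ∎

### Proof of Proposition 4

We work with the history tree at the end of slot H.

*A balanced auxiliary network.* For $0\le t\le H$, let layer t consist of the nodes $(v,t)$, $v\in V$. The *image* of a vertex of the tree is the pair consisting of its place and its stamp. For each move edge, draw one arc between the images of its ends.

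For $0\le t<H$, let $g(v,t)$ be the number of forks at v with stamp at most t, plus one if $v=o$, minus the number of dismissals at v in the first t slots. Put $g(v,-1)=0$. The forks of stamp t are made in slot $t+1$, and there are fewer than W of them. By (2), therefore, $\sum_v|g(v,t)|\le2W$.

Among the arcs drawn so far, the out-degree of $(v,t)$ exceeds its in-degree by $g(v,t)-g(v,t-1)$ for $t<H$. If $g(v,t)>0$, add $g(v,t)$ arcs from $(v,t+1)$ to $(v,t)$. If $g(v,t)<0$, add $-g(v,t)$ arcs in the opposite direction. Every node in the layers before H is now balanced. Identify all nodes of layer H. The resulting node is then balanced too.

Call this network $N^*$. Its arcs join consecutive layers, and at most 3W arcs lie between two consecutive layers. A walk within layers $0,\dots,t$, where $t<H$, projects to a walk in N that is no longer and uses only arcs traversed by slot t.

*Disjoint return paths.* Let R be a path descending from the root. Let $f_1,\dots,f_n$ be distinct forks, each with a child on R. Let $x_j$ be a vertex in the subtree of the other child of $f_j$.

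The tree paths from $f_j$ to $x_j$ are edge-disjoint. Remove their arcs from $N^*$. At each node, the out-degree now exceeds the in-degree by the number of the $x_j$ with that image minus the number of the $f_j$ with that image. By flow decomposition, the remaining arcs contain arc-disjoint paths, possibly empty, from the images of the $x_j$ to the images of the $f_j$ in some order. Hence:

> (∗) There are arc-disjoint trails $Z_1,\dots,Z_n$ in $N^*$ such that $Z_j$ starts at the image of $f_j$, passes through the image of $x_j$, and ends at the image of a vertex of R.

*Grouping the forks.* We use the standard decomposition of a tree into long paths: at each fork, continue into a child whose subtree contains the largest stamp, and start a new path at the other child. If the stamps on such a path P run from α to β, put $|P|=\beta-\alpha+1$. There are at most WH move edges and at most WH paths, so

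$$\sum_P|P|\le2WH. \tag{6}$$

Let $a=B(f)>0$ and $t=t(f)+a$. Fix a postman lost at f who fails the test in slot t, and let x be his position then. His route in that slot contains f and its winner, while x lies in the subtree of the loser. Put $t'=t(f)+\lfloor a/2\rfloor+1\le t$. There are two cases.

1. The route contains a vertex z of stamp $t'$. Let P be the long path containing z, and let R be the path from the root to the bottom of P. Since z is live in slot t, the path P reaches stamp t.
2. The target has stamp less than $t'$. It is then an undecided fork, because live leaves have stamp t. Let P be the long path that starts at one of its children, and let R be the path from the root to the target. Both children are live in slot t, so P again reaches stamp t.

In both cases R depends only on P and on the case. It contains f and its winner, and all its vertices of stamp less than $t'$ lie on the postman's route. Moreover, the stamps of P include $t',\dots,t$, so $a\le2|P|$. Assign f to P and to this case.

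*Counting.* Fix P and a case. Apply (∗) to all the forks assigned to them, with their vertices x. We claim that the trail of f has more than $a/2$ arcs, where $a=B(f)$.

Suppose not. Then the trail stays in layers at most $t(f)+a/2<t$. It ends at the image of a vertex y of R with $|t(y)-t(f)|\le a/2$. This y has stamp less than $t'$, so it lies on the postman's route. The part of the trail after the image of x gives a walk of at most $a/2$ traversed arcs to the place of y. The test would have succeeded, a contradiction.

The first $\lfloor a/2\rfloor+1\le a$ arcs of the trail lie between layers $t-2a$ and t, and hence between layers $\alpha-4|P|$ and β. These layers contain at most $15W|P|$ arcs. Since the trails are arc-disjoint, the values $B(f)$ in this group add up to at most $30W|P|$.

Summing over the two cases and using (6) gives $120W^2H$. ∎

### Proof of Proposition 5

Consider the forks created in the first H slots. Define $a(f)\ge1$ so that f is decided in slot $t(f)+a(f)$. If f is undecided after slot H, put $a(f)=H-t(f)$. Then f is undecided during Step C of exactly $a(f)$ of these slots. Fewer than W forks are undecided at once, so

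$$\sum_fa(f)\le WH. \tag{7}$$

Suppose that a postman follows rule 2 of Step E from slot t onward, starting at a vertex of stamp at least $t-L$. His stamp rises by two in each slot until he reaches his target, whose stamp never exceeds the number of the slot. So he is on time by the end of slot $t+L$, unless he becomes lost at another fork first. We call this the catching-up bound.

*Busy forks.* Postmen become late at f only when f is decided. Their position is then f. By the catching-up bound, nobody is late at f after slot $t(f)+2a(f)$. Thus f is busy at the start of at most $2a(f)$ of the first H slots. By (7), at most $H/4$ of these slots start with more than 8W busy forks.

*Forks holding colours.* Postmen also become lost at f only when f is decided. Follow one of them for as long as he remains lost at f.

Suppose that he is on a transfer at that moment, towards a vertex y below f. Rule 3 ensures that a transfer begun in slot s has length at most $s-t(y)$. Here $s<t(f)+a(f)$ and $t(y)\ge t(f)$. The transfer therefore ends before slot $t(f)+2a(f)$.

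From that slot on, he performs the test in every slot until he has succeeded. Put

$$q=\max\{2a(f),\,B(f)+1\}\ge2.$$

If $t(f)+q\le H$, the definition of $B(f)$ shows that he succeeds in a slot $t(f)+a$ with $a\le q$. His new position has stamp at least $t(f)-a/2$, and he starts to follow rule 2 by slot $t(f)+3a/2+1$. By the catching-up bound, he is no longer lost at f after slot

$$t(f)+7a/2+2\le t(f)+5q.$$

Hence f holds a colour at the start of at most 5q of the first H slots. The same bound is immediate if $t(f)+q>H$ or if f is undecided after slot H.

Since $q\le2a(f)+B(f)$, equation (7) and Proposition 4 bound the total over all forks by

$$10WH+600W^2H\le610W^2H.$$

So at most $H/4$ slots start with more than $2440W^2$ forks holding colours. Every idle slot is counted in one of these two bounds. ∎

### Proof of Proposition 6

By induction, $G_i$ consists of a directed *main path* from entrance to exit, together with directed cycles added one after another, each meeting the earlier part in a single node. The main paths of the k copies and the joining arcs form one directed cycle. Thus N is planar and Eulerian. The bound on the degrees is immediate from the construction.

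Let $m_i$ be the expected number of arcs of $G_i$, and let $\delta_i$ be the expected length of its main path. Then $m_0=\delta_0=0$ and

$$m_i\le k(m_{i-1}+\ell_{i-1}+2)+r\ell_i,\qquad \delta_i\le k(\delta_{i-1}+2)+r\ell_{i-1}.$$

Divide by $\ell_i$ and use $\ell_{i-1}\ge k\ge2$. Each level raises $m_i/\ell_i$ by at most $r+2\le2r$, and $\delta_i/\ell_i$ by at most $2r/k$. Hence

$$m_h\le2rh\ell_h,\qquad k\delta_h\le2rh\ell_h.$$

The first recurrence, with k in place of r, bounds the number of arcs for every outcome. It gives $m=O(hk^2\ell_h)$.

For every outcome, the main path of $G_i$ has at most $2\ell_i-4$ arcs. This is true for $i=0$, and it follows for i because each cell contributes at most $2\ell_{i-1}-2$ arcs.

Let $\rho_i$ be the largest possible distance from the entrance of $G_i$ to a node, or from a node to the exit. Any node of cell c is reached from $u_c$, and reaches $u_{c+1}$, within $\rho_{i-1}+2\ell_i$ arcs. Thus $\rho_i\le\rho_{i-1}+4\ell_i$, and $\rho_h\le8\ell_h$.

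It follows that D is at most $8\ell_h$ plus the length of the cycle formed by the main paths. Therefore

$$E[m/k+D]\le(m_h+1)+k(\delta_h+1)+8\ell_h\le(4rh+10)\ell_h\le9rh\ell_h.\qquad\blacksquare$$

### Proof of Proposition 7

We use induction on i. For $i=0$ we have $X\le1$, and $X=0$ unless a postman is admitted before time $\ell_0$. So $X\le J$.

Let $i\ge1$. After the trial stops, let all postmen stand still. Let $t_c$ be the first time at which $u_c$ is visited. If $t_c<\ell_i$, start a trial on the inner block of cell c at time $t_c$, regarding each postman who arrives at its entrance as admitted. Let $X_c$ and $J_c$ be its saving and its number of admitted postmen. For the other cells put $X_c=J_c=0$.

*The inner trials.* The end of the side path cannot be seen before time $t_c+\ell_{i-1}$. The arc leaving the inner exit cannot be used before that exit is reached. Hence, until the inner trial stops, the decisions of the strategy do not depend on the kind of cell c or on any later cell.

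Thus $X_c$ and $J_c$ are determined by the random choices of the strategy, the earlier cells, and the inner block of cell c. The inner block is independent of the other two. Conditioning on them and applying the induction hypothesis gives

$$E[X_c]\le r^{-(i-1)}E[J_c]. \tag{8}$$

It also follows that $J_c$ is independent of the kind of cell c.

*The time saved.* Suppose that $X>0$, so that all cells are crossed before time $\ell_i$. To cross cell c, a postman must reach the inner exit or traverse the side path. Hence $t_{c+1}-t_c\ge(1-X_c)\ell_{i-1}$. Adding these inequalities gives

$$X\le\frac1k\sum_{c=1}^kX_c. \tag{9}$$

This inequality is trivial when $X=0$.

*The postmen lost.* A postman who enters the inner block of a reversed cell can leave it only through the trap. The trap has $\ell_i$ arcs, so he cannot reach its end during the trial on $G_i$. Each admitted postman is therefore counted at most once in all the reversed cells together:

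$$\sum_{c\text{ reversed}}J_c\le J.$$

Taking expectations and using the independence above, we obtain

$$\frac rk\sum_{c=1}^kE[J_c]\le E[J]. \tag{10}$$

Equations (8), (9) and (10) give $E[X]\le r^{-i}E[J]$. ∎
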